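\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cc}{\operatorname{cc}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\title{The Dimension Cost of a Linear Surrogate Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A convex training loss can be consistent for a finite family of decisions without bounding their regret by any constant multiple of its own. We study how many additional model outputs such a linear bound requires. Let $d$ be the least dimension of a consistent convex surrogate, with no assumption of smoothness or attained minima. For every finite decision problem and every positive floor on the class probabilities, we construct a polyhedral surrogate of dimension at most $2d$ with a linear regret bound. For almost every loss matrix, the same dimension suffices with no floor. Some proportional increase is necessary: for every even $d$, we give a family of threshold decisions that has a smooth consistent surrogate of dimension $d$, while every Lipschitz convex surrogate on a compact domain needs dimension $3d/2$ for a linear bound. In particular, polyhedral losses do not always attain the convex calibration dimension. The results concern dimension; they do not control the size of the multiplier.
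\end{abstract}

\section{Introduction}
One trained model often serves several decision makers. The most convenient guarantee for them is linear: excess decision cost is at most a constant times excess training loss. Every convergence rate for the training objective then passes to the decisions unchanged. Sharma \cite{sharma} finds the best such constant among budgeted binary proper losses when the decision thresholds have densities. The same paper shows that a locally bounded loss weight gives no finite constant once a threshold law has an atom.

Atomic thresholds are the binary instance of a decision problem with finitely many actions. With two labels the remedy is free, because a piecewise linear loss of one real score has a linear bound. With many labels, the number of scores is itself a scarce resource. A consistent convex surrogate may need far fewer scores than there are labels \cite{ra,rta}, whereas the general constructions with linear bounds use a dimension comparable to the rank of the loss matrix \cite{ffw24,cao}. Can a low-dimensional consistent surrogate be replaced by one with a linear bound, and at what cost in dimension?

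We show that the cost is generically a constant factor, and that this factor can exceed one. Write $\cc(\ell)$ for the least dimension of a calibrated convex surrogate for a loss matrix $\ell$, and $\poly(\ell)$ for the least dimension of a polyhedral surrogate with a linear bound. Dimension $2\cc(\ell)$ suffices for every $\ell$ when the class probabilities are bounded away from zero, however small the bound (Theorem~\ref{thm:upper}). It follows that
\[
 \cc(\ell)\leq\poly(\ell)\leq2\cc(\ell)
\]
for almost every $\ell$ (Theorem~\ref{thm:generic}). On the other hand, there are losses of arbitrarily large dimension with $\poly(\ell)\geq\frac32\cc(\ell)$, and this lower bound extends to nonpolyhedral surrogates with linear bounds (Theorem~\ref{thm:lower}).

The construction divides the outputs into two groups. The first approximately locates the label distribution. The second makes exact comparisons among the actions that can tie near that location. The lower bound explains why one group cannot always do both jobs. A consistent surrogate may vary the vector that encodes a comparison as it moves along a decision boundary. A surrogate with a linear bound and no spare dimension must keep that vector fixed.

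\section{Setting and relation to existing work}
Let there be $n\geq2$ labels, with probability simplex $\Delta$ and relative interior $\Delta^\circ$. A \emph{target} $\ell$ consists of a finite action set $R$ and loss vectors $\ell_r\in\R^n$, $r\in R$. Its Bayes risk, conditional regret, and optimal actions are
\[
 H_\ell(p)=\min_r p\cdot\ell_r,\qquad
 D_\ell(p,r)=p\cdot\ell_r-H_\ell(p),\qquad
 \gamma(p)=\{r:D_\ell(p,r)=0\}.
\]
A finite family of decision makers forms one target: take the product of their action sets and add their losses. The resulting regret is the sum of their regrets, and so dominates the worst of them.

A \emph{surrogate of dimension $d$} is a map $L:U\to\R^n$ on a nonempty convex set $U\subseteq\R^d$, with coordinates $L_y$ that are convex and bounded below. Put $H_L(p)=\inf_u p\cdot L(u)$ and $D_L(p,u)=p\cdot L(u)-H_L(p)$. We use all these formulas for unnormalized $p\geq0$ as well. Inequalities between vectors are coordinatewise.

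The surrogate is \emph{calibrated} if some link $\psi:U\to R$ satisfies
\[
 \inf\{D_L(p,u):\psi(u)\notin\gamma(p)\}>0\qquad\text{for every }p\in\Delta.
\]
This is the standard criterion for consistency \cite{ra}. The surrogate has a \emph{linear bound on $S\subseteq\Delta$}, with multiplier $C>0$, if some link satisfies
\begin{equation}\label{eq:linear}
 D_\ell(p,\psi(u))\leq C\,D_L(p,u)\qquad(p\in S,\ u\in U).
\end{equation}
When $S$ is not mentioned, it is $\Delta$. Averaging \eqref{eq:linear} over features gives the same inequality between population regrets whenever the conditional label distributions lie in $S$.

\paragraph{Three dimensions.}
Call $L$ \emph{regular} if $U$ is compact and $L$ is Lipschitz. Call it \emph{polyhedral} if $U$ is a polytope and each $L_y$ is a maximum of finitely many affine functions. A surrogate on all of $\R^d$ restricts to a regular one with the same Bayes risk whenever a bounded set contains a minimizer for each $p$. This holds for the usual polyhedral losses on $\R^d$. Conversely, a polyhedral surrogate extends to $\R^d$ with the same Bayes risk after adding a large multiple of the $\ell_1$ distance to $U$.

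Let $\cc(\ell)$ be the least dimension of any calibrated surrogate. Let $\lin(\ell)$ and $\poly(\ell)$ be the least dimensions of a regular surrogate and of a polyhedral surrogate with a linear bound. Then $\cc(\ell)\leq\lin(\ell)\leq\poly(\ell)$. We also use the ties of the target and their rank,
\[
 T(p)=\{\ell_r-\ell_s:r,s\in\gamma(p)\},\qquad
 \tau(\ell)=\max_{p\in\Delta^\circ}\dim\spn T(p).
\]

\paragraph{Prior work and scope of the contribution.}
Ramaswamy and Agarwal \cite{ra} introduced the convex calibration dimension $\cc$. Their feasible-subspace bound gives $\tau\leq\cc$, and Finocchiaro, Frongillo, and Waggoner \cite{ffw21} recast it in terms of flats contained in level sets. The limiting argument in Lemma~\ref{lem:locator} builds on these ideas.

Frongillo and Waggoner \cite{fw} proved that every consistent polyhedral surrogate has a linear bound, while sufficiently smooth and strongly convex surrogates have only square-root bounds. Thus $\poly$ is also the least dimension of a consistent polyhedral surrogate. The embedding framework \cite{ffw24} constructs polyhedral surrogates whose Bayes risk equals that of the target. Cao, Bao, Feng, and An \cite{cao} obtain smooth surrogates with linear bounds by adding the target's Bayes risk to an entropy. Proposition~\ref{prop:criterion} records the mechanism common to these constructions, and we do not claim it as a new idea.

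The convex and polyhedral dimensions agree when either is one \cite{ffw20}. Their relation in higher dimensions is left open in \cite{ffw20,ffw24}, which raise the possibility that a polyhedral embedding always attains the least dimension. Our contributions are the factor-two comparison and a separation that excludes all polyhedral surrogates, whether or not they are embeddings.

\section{A criterion for a finite multiplier}
For a binary proper loss with weight $w$, the Bayes risk satisfies $-H''=w$. The condition $f\leq Cw$ of \cite{sharma} therefore says that a difference of two Bayes risks is concave. In this form it applies to any number of labels.

\begin{proposition}[Concavity criterion]\label{prop:criterion}
Let $L$ be regular and let $S\subseteq\Delta$ be compact and convex. If $L$ has multiplier $C$ on $S$, then $H_L-H_\ell/C$ is concave on $S$. Conversely, if $H_L-\varepsilon H_\ell$ is concave on $S$ for some $\varepsilon>0$, then $L$ has multiplier $|R|/\varepsilon$ on $S$, with a Borel link.
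\end{proposition}
\begin{proof}
Inequality \eqref{eq:linear} says that $H_L(p)-H_\ell(p)/C\leq p\cdot(L(u)-\ell_{\psi(u)}/C)$. Equality holds when $u$ minimizes $p\cdot L$. The left side is thus a minimum of linear functions on $S$.

For the converse, fix $u$. For a probability vector $\mu$ on $R$, the function
\[
 D_L(p,u)-\varepsilon\sum_r\mu_rD_\ell(p,r)
\]
is continuous and convex in $p\in S$ and affine in $\mu$. Its maximum over $\mu$ is $D_L(p,u)\geq0$. By the minimax theorem, a single $\mu$ makes it nonnegative on all of $S$. An action $r$ with $\mu_r\geq1/|R|$ then satisfies $D_\ell(p,r)\leq(|R|/\varepsilon)D_L(p,u)$ for all $p\in S$. For each $r$ this is a closed condition on $u$. Choosing the first action that satisfies it gives a Borel link.
\end{proof}

In particular $\poly(\ell)\leq n$, since $L(u)=u$ on the convex hull of the vectors $\ell_r$ has $H_L=H_\ell$.

\section{The lifted tangent loss}
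We first replace an arbitrary calibrated surrogate by a strongly convex one. Calibration may be lost in this step. The property that survives is that each minimizer is compatible only with a low-rank set of ties.

\begin{lemma}[Locating the ties]\label{lem:locator}
Suppose $\ell$ has a calibrated surrogate of dimension $d$, and let $S\subset\Delta^\circ$ be compact. Then $\tau(\ell)\leq d$. Moreover, there is a smooth $f:\R^d\to\R^n$ with strongly convex coordinates such that, writing $x(p)$ for the minimizer of $p\cdot f$,
\begin{equation}\label{eq:lowrank}
 \dim\spn\bigcup\{T(p):p\in S,\ x(p)=x\}\leq\tau(\ell)\qquad\text{for every }x\in\R^d.
\end{equation}
\end{lemma}
\begin{proof}
Let $L:U\to\R^n$ be calibrated with link $\psi$. Choose $u_1,u_2,\ldots\in U$ whose loss vectors are dense in $L(U)$. Let $U_j$ be the convex hull of $u_1,\ldots,u_j$. For each $y$, take the largest convex function on $U_j$ that agrees with $L_y$ at these points. It is polyhedral and at least $L_y$. Extend it to $\R^d$ as a maximum of finitely many affine functions. Add to all coordinates a multiple of $\dist(\cdot,U_j)$ that exceeds their Lipschitz constants. The resulting Lipschitz surrogate has its minimizers in $U_j$, and its Bayes risk lies between $H_L(p)$ and $\min_{i\leq j}p\cdot L(u_i)$.

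Mollify this surrogate and add a small positive multiple of $\|x\|^2$, changing its Bayes risk on $\Delta$ by at most $1/j$. Call the result $f^j$. Then $H_{f^j}\to H_L$ pointwise. These functions are concave, so the convergence is locally uniform on the open positive orthant.

Consider any sequence of indices $j\to\infty$ and points $x_j$, each minimizing $p\cdot f^j$ for some $p\in S$. Let $T_j$ be the union of $T(p)$ over all such $p$. We claim that, along a subsequence,
\begin{equation}\label{eq:claim}
 T_j\subseteq T(q)\quad\text{for one }q\in\Delta^\circ\text{ with }\dim\spn T(q)\leq d.
\end{equation}
The subspace $W_j=\{v\in\R^n:\sum_yv_y\nabla f^j_y(x_j)=0\}$ has codimension at most $d$. Pass to a subsequence on which $T_j$ is constant and $W_j$ converges to a subspace $W$ of the same dimension. By compactness, $W$ meets $S$.

For nonnegative $v\in W_j$ we have $H_{f^j}(v)=v\cdot f^j(x_j)$. Projecting points of $W$ onto $W_j$ and taking limits shows that $H_L$ is affine on $W\cap\Delta^\circ$. For $q,q'$ in this set, therefore,
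\[
 D_L(q,u)+D_L(q',u)=2D_L\big((q+q')/2,u\big).
\]
The right side can be made arbitrarily small, so calibration gives a $u$ with $\psi(u)\in\gamma(q)\cap\gamma(q')$. Hence $H_\ell$ is also affine on $W\cap\Delta^\circ$. Each $D_\ell(\cdot,r)$ is now a nonnegative affine function on a relatively open convex set. It vanishes either everywhere or nowhere on that set.

Thus $T(q)$ is the same for all $q\in W\cap\Delta^\circ$. It is orthogonal to these points and hence to $W$, so its rank is at most $d$. Finally, each $a\in T_j$ lies in $T(p_j)$ for some $p_j\in S\cap W_j$. The set $\{p:a\in T(p)\}$ is closed, and every limit point of the $p_j$ lies in $S\cap W$. This proves \eqref{eq:claim}.

Applying \eqref{eq:claim} to singleton sets $S$ gives $\tau(\ell)\leq d$. If \eqref{eq:lowrank} failed for every $f^j$, the points at which it failed would contradict \eqref{eq:claim}.
\end{proof}

For $0<\delta<1$, let $\Delta_\delta=\{p\in\Delta:p_y\geq\delta/n\text{ for all }y\}$.

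\begin{theorem}[Doubling the dimension suffices]\label{thm:upper}
For every target $\ell$ and every $\delta\in(0,1)$, there is a polyhedral surrogate of dimension
\[
 \cc(\ell)+\tau(\ell)\leq2\cc(\ell)
\]
with a linear bound on $\Delta_\delta$.
\end{theorem}
\begin{proof}
Put $d=\cc(\ell)$, $\tau=\tau(\ell)$, and $S=\Delta_\delta$. Take $f$ from Lemma~\ref{lem:locator}. Let $\mathcal T=\bigcup_{p\in S}T(p)$, a finite set. For $a\in\mathcal T$, define
\[
 X_a=\{x(p):p\in S,\ a\in T(p)\}.
\]
These sets are compact because $x(p)$ is continuous. There is therefore a $\rho>0$ such that, whenever several of them lie within distance $\rho$ of one point, they have a common point. By \eqref{eq:lowrank}, each space
\[
 E_s=\spn\{a\in\mathcal T:\dist(s,X_a)\leq\rho\},\qquad s\in\R^d,
\]
has dimension at most $\tau$. Only finitely many such spaces occur, so a generic linear map $\pi:\R^n\to\R^\tau$ is injective on all of them. Choose linear maps $B_s:\R^\tau\to\R^n$ with $B_s\pi a=a$ for $a\in E_s$.

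Let $Q\subset\R^d$ be a cube containing $x(S)$. Let $Z=\sum_{a\in\mathcal T}[0,\pi a]\subset\R^\tau$ be the Minkowski sum of the projected tie segments. Write $h_{s,y}(x)=f_y(s)+\nabla f_y(s)\cdot(x-s)$. Strong convexity gives a $\kappa>0$ with
\[
 h_{s,y}(x)\leq f_y(x)-\kappa\|x-s\|^2\qquad\text{for all }s,x,y.
\]
Set $\eta=\kappa\rho^2/12$. Choose a finite set $\mathcal N\subset Q$ with $\max_{s\in\mathcal N}h_{s,y}\geq f_y-\eta$ on $Q$ for every $y$. Then choose $\varepsilon>0$ with $\varepsilon\|B_sz\|_\infty\leq\eta$ for all $s\in\mathcal N$ and $z\in Z$. On $Q\times Z$, define
\begin{equation}\label{eq:loss}
 \boxed{\quad K_y(x,z)=\max_{s\in\mathcal N}\big\{h_{s,y}(x)+\varepsilon(B_sz)_y\big\}\quad}
\end{equation}
This is a polyhedral surrogate of dimension $d+\tau$, and $f_y(x)-2\eta\leq K_y(x,z)\leq f_y(x)+\eta$.

Any $s$ attaining the maximum in \eqref{eq:loss} satisfies $\kappa\|x-s\|^2\leq3\eta$, and hence $\|x-s\|\leq\rho/2$. Similarly, if $(x,z)$ minimizes $p\cdot K$ for $p\in S$, then
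\[
 \kappa\|x-x(p)\|^2\leq p\cdot f(x)-p\cdot f(x(p))\leq3\eta,
\]
so $\|x-x(p)\|\leq\rho/2$. Fix such a minimizer, and let $a\in T(p)$. For this $x$ and every point of $Z$, only indices $s$ within distance $\rho$ of $x(p)\in X_a$ can attain the maxima. All of these satisfy $B_s\pi a=a$. By the definition of $Z$, the point $z$ lies on a segment $[z_0,z_0+\pi a]\subseteq Z$. Along it,
\[
 K(x,z_0+t\pi a)=K(x,z_0)+t\varepsilon a,\qquad0\leq t\leq1.
\]
Since $p\cdot a=0$, the whole segment minimizes $p\cdot K$. Thus, for every $p\in S$ and $a\in T(p)$, two minimizers have loss vectors that differ by exactly $\varepsilon a$.

Now restrict $H_K-\varepsilon H_\ell$ to a segment in $S$ with direction $v$. Between the finitely many breakpoints of $H_\ell$, it is concave. At a breakpoint $p$, the slope of $H_\ell$ drops by $|v\cdot a|$, where $a\in T(p)$ is the difference of loss vectors optimal on the two sides. The two minimizers just found make the slope of $H_K$ drop by at least $\varepsilon|v\cdot a|$. Hence $H_K-\varepsilon H_\ell$ is concave on $S$, and Proposition~\ref{prop:criterion} completes the proof.
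\end{proof}

The dimension in Theorem~\ref{thm:upper} does not depend on $\delta$. This allows the floor to be removed for almost all targets. Define the label-smoothed target by
\[
 \ell_r^\delta=(1-\delta)\ell_r+\frac\delta n(\1\cdot\ell_r)\1,\qquad0\leq\delta<1,
\]
and smooth other vectors and surrogates by the same formula. Then $p\cdot\ell_r^\delta=p^\delta\cdot\ell_r$, and $p\mapsto p^\delta$ maps $\Delta$ onto $\Delta_\delta$. Smoothing both the target and the surrogate preserves convexity, polyhedrality, calibration, and linear bounds.

\begin{theorem}[Removing the floor]\label{thm:generic}
Fix the numbers of labels and actions.
\begin{enumerate}
\item[(a)] For every $\ell$ and every $\delta\in(0,1)$, $\poly(\ell^\delta)\leq2\cc(\ell)$.
\item[(b)] For every $\ell$, the inequality $\poly(\ell^\delta)\leq2\cc(\ell^\delta)$ holds for all but at most $n$ values of $\delta\in[0,1)$.
\item[(c)] For Lebesgue-almost every loss matrix $\ell$, $\poly(\ell)\leq2\cc(\ell)$.
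\end{enumerate}
\end{theorem}
\begin{proof}
For (a), use $K^\delta$, with $K$ from Theorem~\ref{thm:upper}.

Call $\ell$ \emph{exceptional} if $\poly(\ell)>\poly(\ell^{1/j})$ for every integer $j\geq2$. By (a), every other target satisfies $\poly(\ell)\leq2\cc(\ell)$. Write a target as $\bar\ell+t\ell^\circ$, where $t>0$, each vector $\bar\ell_r$ is constant, and each $\ell^\circ_r$ sums to zero. Smoothing replaces $t$ by $(1-\delta)t$. Thus $\poly(\bar\ell+t\ell^\circ)$ is nondecreasing in $t$ and takes values in $\{0,\ldots,n\}$. An exceptional target is a jump of this function, so each ray contains at most $n$ of them. This proves (b).

Fix the dimension of a polyhedral surrogate, its number of affine pieces, and the number of vertices of its domain. The existence of such a surrogate with a linear bound is a first-order statement about $\ell$ over the reals. It therefore defines a semialgebraic set. Taking countable unions shows that $\poly$ is Borel, and so is the exceptional set. Fubini's theorem, with polar coordinates for the centered part of $\ell$, gives (c).
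\end{proof}

\paragraph{What the bound does not say.}
The multiplier and the number of pieces in \eqref{eq:loss} depend on the target, the floor, and the original surrogate. We give no estimate for either. A particular structured loss may also be exceptional. Theorem~\ref{thm:upper} and part (a) still apply to it, but we have not proved $\poly(\ell)\leq2\cc(\ell)$ in that case.

\section{Additional dimensions are necessary}
A \emph{threshold decision} is specified by a vector $a\in\R^n$. Its two actions have loss vectors $0$ and $a$, so it asks for the sign of $p\cdot a$.

\begin{theorem}[Separation]\label{thm:lower}
For every $m\geq1$, there is a target $\ell^{(m)}$ consisting of $15m$ threshold decisions on $12m$ labels such that
\[
 \cc(\ell^{(m)})=2m,\qquad 3m\leq\lin(\ell^{(m)})\leq\poly(\ell^{(m)})\leq4m.
\]
Dimension $2m$ is attained by a smooth regular surrogate. For $m=1$, the separation holds throughout an interval of smoothing levels.
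\end{theorem}

In particular, the factor two in Theorem~\ref{thm:upper} and in Theorem~\ref{thm:generic}(a,b) cannot be replaced by a number below $3/2$. We first construct a planar example, then identify an algebraic obstruction, and finally show that each copy of the example costs three dimensions.

\subsection{A smooth surrogate in the plane}
Let $J=\{-1,0,1\}$. For $j\in J$, put $\beta_j=j/3$, $\alpha_j=\beta_j+1/6$, and $I_j=[\beta_j,\alpha_j]+\Z$. The three closed sets $I_j$ are disjoint. Consider the fifteen lines
\[
 \mathsf v_{ji}:\ x_1=\alpha_j+i,\qquad
 \mathsf h_{ji}:\ x_2=\beta_j+i,\qquad
 \mathsf d_k:\ x_1-x_2=k,
\]
where $j,k\in J$ and $i\in\{0,1\}$. Give them the normals $\nu_e=(1,0)$, $(0,1)$, and $(1,-1)$, respectively. Two lines \emph{cross} if they are not parallel.

Choose smooth functions $f_j:\R\to\R$ with $f_j'(0)=0$ such that $f_j''$ is $1$-periodic, has mean one, vanishes on $I_j$, and is positive elsewhere. Then
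\begin{equation}\label{eq:periodic}
 f_j'(t+k)=f_j'(t)+k\quad(k\in\Z),\qquad f_j'(\alpha_j)=f_j'(\beta_j).
\end{equation}
Choose also smooth $1$-periodic functions $\chi_k\geq0$ that equal one near $I_k$ and zero near the other two sets $I_j$.

We need smooth functions $\phi_{jk}$ on $\R^2$ with two properties.
\begin{enumerate}
\item[(i)] The derivative $\nu_e\cdot\nabla\phi_{jk}$ equals $\chi_k(x_1)-\1\{j=k\}$ on $e=\mathsf d_k$, and it vanishes on each of the other fourteen lines $e$.
\item[(ii)] The function $\phi_{jk}$ and its gradient are bounded, and $\pm\nabla^2\phi_{jk}\preceq c\operatorname{diag}(f_j''(x_1),f_j''(x_2))$ for a constant $c$.
\end{enumerate}
To construct them, note that $\chi_k-\1\{j=k\}$ vanishes near $I_j$. Write it as $A'+B'$, where $A'$ and $B'$ are smooth and $1$-periodic, have equal means, and vanish near $I_j$. Require also that $A'$ vanish at all three points $\alpha_{j'}$ and $B'$ at all three points $\beta_{j'}$. A partition of unity gives the vanishing conditions. Transferring a bump supported outside all the $I_{j'}$ from one summand to the other equalizes the means. Let $A,B$ be antiderivatives.

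Take a smooth $\iota$ such that $\iota(t)-t$ is $1$-periodic, $|\iota(t)-t|\leq1/8$, and $\iota'$ vanishes near $I_j$ and at all the $\alpha_{j'},\beta_{j'}$. This is possible because the components of $I_j$ have length $1/6<1/4$. Take a smooth $\omega$ equal to one on $[-1/3,1/3]$ and zero outside $(-2/3,2/3)$. Set
\[
 \phi_{jk}(x)=\omega\big(\iota(x_1)-\iota(x_2)-k\big)\,\big(A(x_1)-B(x_2)\big).
\]
The first factor is one near $\mathsf d_k$ and zero near the other diagonals. Together with the zeros of $\iota'$, $A'$, and $B'$, this gives (i). The function is supported in a diagonal strip and invariant under translation by $(1,1)$, so it and its derivatives are bounded. When $x_i$ is in a fixed small neighborhood of $I_j$, the derivative $\partial_i\phi_{jk}$ vanishes, and so do row $i$ and column $i$ of the Hessian. Outside that neighborhood, $f_j''(x_i)$ is bounded away from zero. This gives (ii).

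The twelve labels are $y=(j,w)$, with $j\in J$ and $w\in\{-5,5\}^2$. For a small $\theta>0$, put $\rho_{jk}=1+\theta\1\{j=k\}$ and define
\[
 a_{\mathsf v_{j'i}}(y)=f_j'(\alpha_{j'}+i)+w_1,\qquad
 a_{\mathsf h_{j'i}}(y)=f_j'(\beta_{j'}+i)+w_2,\qquad
 a_{\mathsf d_k}(y)=\frac{k+w_1-w_2}{\rho_{jk}}.
\]
For the rest of this section, $\ell$ denotes the target formed by these fifteen threshold decisions. Its actions are $\sigma\in\{0,1\}^{15}$, with $\ell_\sigma=\sum_e\sigma_ea_e$.

\begin{lemma}[The planar example]\label{lem:example}
For sufficiently small $\theta>0$, the target $\ell$ has a smooth regular calibrated surrogate of dimension two. If $e$ and $e'$ cross, then $a_e,a_{e'}$ are linearly independent and are both orthogonal to some $p\in\Delta^\circ$.
\end{lemma}
\begin{proof}
For $y=(j,w)$, let
\[
 L_y(x)=f_j(x_1)+f_j(x_2)+w\cdot x+\theta\sum_{k\in J}a_{\mathsf d_k}(y)\phi_{jk}(x).
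\]
By (ii), this function is convex for small $\theta$, and it grows quadratically. By (i) and \eqref{eq:periodic},
\begin{equation}\label{eq:normal}
 \nu_e\cdot\nabla L_y(x)=\lambda_e(x)\,a_e(y)\qquad(x\in e),
\end{equation}
where $\lambda_e=1$ on vertical and horizontal lines and $\lambda_{\mathsf d_k}(x)=1+\theta\chi_k(x_1)$. These factors are positive and do not depend on $y$.

Let the link choose $\sigma_e=1$ exactly when $x$ lies in the open half-plane into which $\nu_e$ points. Given $p$, let $x_0$ minimize $p\cdot L$ on the line $e$. If $p\cdot a_e<0$, then \eqref{eq:normal} shows that the gradient of $p\cdot L$ at $x_0$ is a negative multiple of $\nu_e$. On the half-plane linked to $\sigma_e=0$, convexity gives $p\cdot L\geq p\cdot L(x_0)>H_L(p)$. The case $p\cdot a_e>0$ is symmetric. Thus $L$ is calibrated. Restricting it to a large square containing all its minimizers makes it regular.

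All crossing points lie in $[-3,3]^2$, and $|f_j'|\leq3$ on $[-3,3]$. For small $\theta$, the gradient of $L_{(j,w)}$ at a crossing therefore lies in the same open quadrant as $w$. These gradients span $\R^2$, and a strictly positive combination of them is zero. The last assertion follows from \eqref{eq:normal}.
\end{proof}

Fix such a $\theta$. The last assertion of the lemma also holds for the smoothed vectors $a_e^\delta$ when $\delta$ is small, because the finitely many distributions it provides lie in the relative interior of $\Delta_\delta$.

\subsection{The decisions cannot be encoded by fixed vectors}
Call a vector \emph{one-signed} if it is nonnegative or nonpositive. A \emph{frame} for $(a_e^\delta)$ is a family of vectors $V_e\in\R^2$ with the following property. Whenever $e_1$ crosses both $e_2$ and $e_3$, the vectors $V_{e_1},V_{e_2}$ are independent, and
\begin{equation}\label{eq:frame}
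 V_{e_3}=c_1V_{e_1}+c_2V_{e_2}\quad\Longrightarrow\quad
 c_1a^\delta_{e_1}+c_2a^\delta_{e_2}-a^\delta_{e_3}\ \text{is one-signed}.
\end{equation}

\begin{lemma}[No frame exists]\label{lem:noframe}
For all sufficiently small $\delta\geq0$, the family $(a_e^\delta)$ has no frame.
\end{lemma}
\begin{proof}
Suppose frames exist along a sequence $\delta\to0$. Change basis in each so that $\sum_eV_eV_e^\top=I$, and pass to a subsequence on which $V_e\to V_e^*$. The limits span $\R^2$.

Fix $j,i,i'$, and put $k=i-i'$. Apply \eqref{eq:frame} to $\mathsf v_{ji},\mathsf h_{ji'},\mathsf d_k$, normalize the three coefficients, and pass to a further subsequence. We obtain a nonzero linear relation among the three limit vectors such that the same combination of $a_{\mathsf v_{ji}},a_{\mathsf h_{ji'}},a_{\mathsf d_k}$ is one-signed. On the four labels $(j,w)$, equation \eqref{eq:periodic} gives
\[
 a_{\mathsf v_{ji}}-a_{\mathsf h_{ji'}}=\rho_{jk}\,a_{\mathsf d_k}.
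\]
On these labels the combination is therefore a linear function of the pair $(a_{\mathsf v_{ji}},a_{\mathsf h_{ji'}})$. The pair visits all four open quadrants, so a one-signed linear function of it must be zero. The relation is thus a multiple of
\begin{equation}\label{eq:relation}
 V^*_{\mathsf v_{ji}}-V^*_{\mathsf h_{ji'}}=\rho_{jk}V^*_{\mathsf d_k}.
\end{equation}

Add the cases $(i,i')=(1,0),(0,1)$ and subtract the cases $(0,0),(1,1)$. The left sides cancel. With $(b_{-1},b_0,b_1)=(1,-2,1)$ and $\Sigma=\sum_kb_kV^*_{\mathsf d_k}$, the result is
\[
 \Sigma+\theta b_jV^*_{\mathsf d_j}=0\qquad(j\in J).
\]
Summing over $j$ gives $(3+\theta)\Sigma=0$. Hence every $V^*_{\mathsf d_j}$ is zero. By \eqref{eq:relation}, the four vectors $V^*_{\mathsf v_{ji}},V^*_{\mathsf h_{ji'}}$ have a common value $P_j$.

Since the limits span the plane, some $P_j,P_{j'}$ are independent. Apply \eqref{eq:frame} with $e_1=\mathsf h_{j0}$, $e_2=\mathsf v_{j'0}$, and $e_3=\mathsf v_{j0}$. The coefficients $(c_1,c_2)$ tend to $(1,0)$, so $a_{\mathsf h_{j0}}-a_{\mathsf v_{j0}}$ is one-signed. But its value at $(j,w)$ is $w_2-w_1$, which takes both signs.
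\end{proof}

\subsection{Each copy costs three dimensions}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix any $\delta>0$ small enough for Lemma~\ref{lem:noframe} and the remark after Lemma~\ref{lem:example}. From now on write $a_e$ for $a_e^\delta$. Form $\ell^{(m)}$ from $m$ disjoint blocks of twelve labels. Each block has its own copy of the decisions of $\ell^\delta$, with vectors extended by zero to the other blocks.

Give each block its own surrogate variables, on which the losses of the other blocks do not depend. Both regrets then add over blocks. Lemma~\ref{lem:example} gives a smooth regular calibrated surrogate of dimension $2m$, and Theorem~\ref{thm:generic}(a) gives $\poly(\ell^{(m)})\leq4m$. Choosing a crossing in every block shows that $\tau(\ell^{(m)})\geq2m$. Thus $\cc(\ell^{(m)})=2m$.

We prove $\lin(\ell^{(m)})\geq3m$ by induction on $m$. Suppose a regular surrogate on $U\subset\R^d$ has multiplier $C$, where $d\leq3m-1$. Padding with zero coordinates, assume $d=3m-1$. Write the surrogate as $(K',K)$, where $K$ contains the losses of the last block.

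\smallskip
\emph{Step 1: the other blocks occupy $d-2$ dimensions.}
For $u_0\in U$, consider the compact convex set $F(u_0)=\{u\in U:K(u)\leq K(u_0)\}$. We claim that there is a $r_0>0$ such that every $F(u_0)$ contains a $(d-2)$-dimensional ball of radius $r_0$. This is trivial for $m=1$.

For $m>1$, let $\psi'$ be the part of the link that concerns the first $m-1$ blocks. For $u\in F(u_0)$ and all $p',q\geq0$, the linear bound gives
\[
 D_{\ell^{(m-1)}}(p',\psi'(u))\leq C\big[p'\cdot K'(u)+q\cdot K(u_0)-H_{(K',K)}(p',q)\big].
\]
Since $U$ is compact, the minimax theorem gives
\[
 \sup_{q\geq0}\big[H_{(K',K)}(p',q)-q\cdot K(u_0)\big]=\min_{u\in F(u_0)}p'\cdot K'(u).
\]
Hence the restriction of $K'$ to $F(u_0)$ has multiplier $C$ for $\ell^{(m-1)}$.

The same holds on any Hausdorff limit of the sets $F(u_0)$. Indeed, the Bayes risks converge, and each point of the limit is approached by a subsequence of points with the same linked action. By induction, every such limit has affine dimension at least $3m-3=d-2$. It contains a nondegenerate $(d-2)$-simplex, and all sufficiently close sets $F(u_0)$ contain a nearby simplex. Compactness in the Hausdorff metric now gives a uniform $r_0$.

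\smallskip
\emph{Step 2: structure of the minimizers.}
From here on use only the last block. The surrogate $K$ has multiplier $C$ for $\ell^\delta$. For a strictly positive distribution $p$ on this block, let $M(p)$ be the set of minimizers of $p\cdot K$. Call a $12\times d$ matrix $G$ a \emph{certificate} for $p$ if $p^\top G=0$ and, for some $u\in M(p)$,
\begin{equation}\label{eq:cert}
 K(u')\geq K(u)+G(u'-u)\qquad(u'\in U).
\end{equation}
Certificates exist with uniformly bounded norm. To see this, extend each $K_y$ to a Lipschitz convex function on $\R^d$, add a large multiple of $\dist(\cdot,U)$, and apply the subgradient sum rule at $u$. We use only these bounded certificates and their limits.

Since $p>0$, equality holds in \eqref{eq:cert} for all $u'\in M(p)$. Thus $K$ is affine on $M(p)$ with linear part $G$, and \eqref{eq:cert} holds with any $u\in M(p)$. For such a $u$, the set $F(u)$ lies in $M(p)$ and $K$ is constant on it. By Step 1, $G$ has rank at most two.

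By Danskin's theorem, the supergradients of $H_K$ at $p$ form the convex set $K(M(p))$. Proposition~\ref{prop:criterion} and homogeneity show that $H_K-H_{\ell^\delta}/C$ is concave on the positive orthant. Let $g$ be one of its supergradients at $p$. Then $g+\ell^\delta_\sigma/C\in K(M(p))$ for every optimal action $\sigma$. If $p\cdot a_e=0$, two optimal actions differ only in coordinate $e$. Consequently,
\begin{equation}\label{eq:segment}
 p\cdot a_e=0\quad\Longrightarrow\quad K(u')-K(u)=a_e/C\ \text{ for some }u,u'\in M(p).
\end{equation}

For each crossing pair $\{e,e'\}$, choose a positive distribution $p^{ee'}$ orthogonal to $a_e$ and $a_{e'}$, and a certificate $G^{ee'}$. By \eqref{eq:segment}, the range of this matrix contains both vectors, so its rank is exactly two. Also $M(p^{ee'})$ has interior in $\R^d$. It contains a $(d-2)$-ball parallel to the kernel and two segments that are independent modulo the kernel.

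\smallskip
\emph{Step 3: the vector encoding a decision cannot vary.}
We claim that the affine space $\{V:G^{ee'}V=a_e\}$ does not depend on $e'$. Let $p_0,p_1$ and $G_0,G_1$ belong to two crossings on $e$, and put $p_t=(1-t)p_0+tp_1$. For $0<t<1$, choose a certificate $G_t$ for $p_t$. For $0\leq t\leq1$, choose $u_t,u_t'$ as in \eqref{eq:segment}, and a $(d-2)$-ball of radius $r_0$ in $F(u_t)$. Let $N_t$ be the direction space of the ball, and put $V_t=C(u_t'-u_t)$. The vectors $V_t$ are bounded, and
\[
 G_tV_t=a_e,\qquad G_tN_t=\{0\}.
\]

Suppose first that the second singular values of the $G_t$ have infimum zero. Taking a limit gives a certificate $G$ of rank at most one for some $p_t$. Since $GV_t=a_e$, its range is spanned by $a_e$. Thus $p_0^\top G=p_1^\top G=0$, and \eqref{eq:cert} gives $M(p_t)\subseteq M(p_0)\cap M(p_1)$. Both $G_0$ and $G_1$ therefore vanish on $N_t$ and send $V_t$ to $a_e$. The two affine spaces both equal $V_t+N_t$.

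Suppose instead that these singular values are bounded away from zero. Put $\xi_t=(p_1-p_0)\cdot K(u_t)$. Let $s<t$, and let $u$ be $u_s$, $u_s'$, or a point of the ball chosen at $s$. Then $(p_1-p_0)\cdot K(u)=\xi_s$, because $(p_1-p_0)\cdot a_e=0$. Hence
\[
 0\leq D_K(p_t,u)\leq D_K(p_t,u)+D_K(p_s,u_t)=(t-s)(\xi_s-\xi_t)=:\epsilon_{st}.
\]
The vector $K(u)-K(u_t)-G_t(u-u_t)$ is nonnegative, and its inner product with $p_t$ is $D_K(p_t,u)$. The coordinates of $p_t$ are bounded away from zero, so this vector has norm $O(\epsilon_{st})$. Here and below, the constants do not depend on $s,t$. Subtracting these vectors for two choices of $u$ gives
\[
 \|G_t(V_s-V_t)\|=O(\epsilon_{st}),\qquad
 \|G_tv\|=O(\epsilon_{st})\quad\text{for unit }v\in N_s.
\]

Let $\Pi_t$ be the orthogonal projection onto $N_t^\perp$. The singular value bound gives $\|\Pi_tv\|=O(\|G_tv\|)$ for all $v$. Since $N_s$ and $N_t$ have equal dimension and $V_s$ is bounded, we obtain
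\[
 \|\Pi_t-\Pi_s\|+\|\Pi_tV_t-\Pi_sV_s\|=O(\epsilon_{st}).
\]
Over a partition of $[0,1]$ into $h$ equal intervals, the quantities $\epsilon_{st}$ sum to $(\xi_0-\xi_1)/h$. Letting $h\to\infty$ gives $\Pi_0=\Pi_1$ and $\Pi_0V_0=\Pi_1V_1$. Thus $V_0+N_0=V_1+N_1$, proving the claim.

\smallskip
\emph{Step 4: the fixed vectors form a frame.}
By Step 3, the certificates of two crossings on the same line have the same kernel. Any two crossings are joined by a chain of such pairs, so all the $G^{ee'}$ have a common kernel $N$. Step 3 also gives vectors $V_e\in\R^d/N\cong\R^2$ such that
\[
 G^{ee'}V_e=a_e,\qquad G^{ee'}V_{e'}=a_{e'}
\]
at every crossing. In particular, $V_e$ and $V_{e'}$ are independent.

Suppose $e_1$ crosses $e_2$ and $e_3$. The matrix $G^{e_1e_2}-G^{e_1e_3}$ vanishes on $N$ and on $V_{e_1}$. It therefore equals $bv^\top$ for some $b\in\R^{12}$ and some nonzero $v\in\R^d$. Adding the two inequalities \eqref{eq:cert} gives
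\[
 \big(v\cdot(u-u')\big)\,b\geq0\qquad
 \big(u\in M(p^{e_1e_2}),\ u'\in M(p^{e_1e_3})\big).
\]
The first set has interior, so the scalar can be chosen nonzero. Thus $b$ is one-signed. If $V_{e_3}=c_1V_{e_1}+c_2V_{e_2}$, then
\[
 c_1a_{e_1}+c_2a_{e_2}-a_{e_3}=(G^{e_1e_2}-G^{e_1e_3})V_{e_3}
\]
is a multiple of $b$ and is also one-signed. The vectors $V_e$ form a frame, contradicting Lemma~\ref{lem:noframe}.
\end{proof}

\section{Discussion}
For almost every finite decision problem, consistency and a linear regret bound require the same number of convex outputs up to a factor of two. For every problem, this remains true under any positive floor on the class probabilities. In these settings, an upper bound obtained with an arbitrary convex surrogate yields a polyhedral one, and a lower bound proved only for polyhedral surrogates applies to all convex surrogates after halving. The two dimensions are nevertheless different invariants, and their difference can grow linearly.

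Three questions remain. The best constant for the comparison with a floor lies between $3/2$ and $2$, and we have not determined it. Without a floor, the upper bound leaves out a null set of loss matrices that may contain losses of practical interest. Finally, the budgeted design problem of \cite{sharma} asks for the smallest multiplier at a given loss scale. The results here determine, within a constant factor and in the settings above, the dimension at which a finite multiplier first becomes available. They do not optimize its value.

\end{document}
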